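# Social System Inference under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether an influence network can be inferred from one trajectory of observed opinions when only a bound on the noise is known. Process and observation noise may have time-varying means and variances, and may be correlated across individuals, across time and with each other. We consider the model of Mao, Hovakimyan, Abdelzaher and Theodorou, in which individuals weigh an information source through confirmation bias and novelty bias. We first show that these biases turn one randomized broadcast, heard by everybody and drawn independently of the noise, into a full set of instrumental variables. We then prove that, in a heterogeneous population, linear programming recovers the weighted topology and all bias parameters from polynomially many observations. The noise need not excite the system, and the network is arbitrary when confirmation bias dominates. When the noise does excite the system, logarithmically many observations suffice, and the rate is minimax optimal. Without novelty bias, we determine exactly which networks can be inferred. Finally, we show that exponentially many observations are needed if the biases are absent, or if the source expresses only extremal opinions.

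## I. Introduction

Two people whose opinions move together may influence each other, or they may be reacting to something that the analyst cannot see. Telling these cases apart is a central difficulty of social network inference [2], [3]. In a model of opinion evolution, news events, traits shared by friends and drifting survey methods all end up in the noise. To assume independent noise is therefore to assume the difficulty away. The usual remedy is to find many sources of exogenous variation, such as individual covariates [4] or many stubborn agents [5]. A newspaper has far less at its disposal. It chooses one opinion per period, and everybody hears the same one.

In the Friedkin–Johnsen model [6], the weight given to such a source is fixed. Mao and Akyol [7] let it depend on the listener's opinion, and inferred topology and confirmation bias from noise-free data. Mao et al. [1] added novelty bias, process noise and observation noise. Their source holds the opinion $-1$ and then $+1$, which makes the dynamics linear, and they ask how long it must do so before the system can be inferred. Their analysis assumes i.i.d. noise, and they leave noise with time-varying means and variances open.

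Finite-sample identification theory does not settle this question. Errors-in-variables estimators [8] require independent noise, together with an invertible system matrix or an estimate of the observation noise covariance. Guarantees for partially observed bilinear systems [9] also rest on a stochastic noise model. Linear systems can be identified under adversarial noise from random inputs [10], [11], but the state matrix is recovered only in the directions that the inputs excite. With few inputs, this excitation can be exponentially weak [12].

We show that cognitive bias removes the obstacle. The closest earlier idea is identification through heteroskedasticity [13], [14]. In particular, our estimator has the form of the causal Dantzig of Rothenhäusler, Bühlmann and Meinshausen [15], which builds on [16]. That method assumes interventions that spare the target and shift a Gram matrix nondegenerately. Here a scalar intervention acts on everybody, and nondegeneracy has to be proved for every noise sequence. We prove it from the kinks of the bias functions, much as kinks expose the units of a neural network [17].

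This paper makes four contributions.

- We prove that one source can infer a heterogeneous social system in polynomial time under arbitrary bounded noise (Theorems 1 and 3). This covers the time-varying noise left open in [1].
- When the process noise has an individual component, we obtain a dwell time logarithmic in the network size. Confounding then costs only a constant factor (Theorems 2 and 6).
- Without novelty bias, we show that a graph symmetry is the only obstruction to inference (Theorem 4).
- We prove exponential lower bounds for the Friedkin–Johnsen model and for all strategies that use only extremal opinions (Theorems 5 and 6).

Section II sets up the model. Sections III and IV treat estimation and inference, Section V gives the lower bounds, and Section VI concludes. All proofs are in the appendices.

## II. Preliminaries

### A. Notation

For a matrix $M$, the vector $M_i$ is its $i$th row, $\|M\|$ is its spectral norm, $\|M\|_\infty=\max_i\|M_i\|_1$, and $\sigma_{\min}(M)$ is its least singular value. The all-ones vector is $\mathbf 1$. Positive constants $c,C,C_0$ depend only on the margin $\mu$ introduced below, unless stated otherwise. The constants $c$ and $C$ may change from line to line.

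### B. Social Network Model

There are $n\ge2$ individuals and one source, which broadcasts $h(k)\in[-1,1]$. The model of [1] is

$$
\begin{aligned}
x_i(k+1)&=\alpha_i(k)s_i+\sum_j w_{ij}x_j(k)+\beta_i(k)h(k)+p_i(k),\\
y_i(k)&=x_i(k)+o_i(k),
\end{aligned}\tag{1}
$$

$$
\beta_i(k)=2\epsilon_i-\epsilon_i|x_i(k)-h(k)|+\eta_i|\bar x_i(k)-h(k)|.\tag{2}
$$

The variables have the following meaning.

- $x_i$ is the opinion of individual $i$, $y_i$ is its observed value, and $s_i\in[-1,1]$ is her subconscious bias.
- $w_{ij}\ge0$ is the influence of $j$ on $i$. We write $W=[w_{ij}]$ and $\omega_i=\sum_jw_{ij}$.
- $\bar x=\bar Wx$ is the vector of neighborhood means, where $\bar W_i=W_i/\omega_i$. If $\omega_i=0$, then $\bar W_i$ is the $i$th unit vector.
- $\epsilon_i\ge0$ and $\eta_i\ge0$ are the strengths of confirmation bias and novelty bias.
- $p$ and $o$ are the process noise and the observation noise.
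- $\alpha_i(k)=1-\chi_i-\omega_i-\beta_i(k)$, where $\chi_i$ leaves room for process noise. We require $\chi_i+\omega_i+2\epsilon_i+2\eta_i\le1$, so that $\alpha_i(k)\ge0$.

**Assumption 1.**

1. The triple $(x(1),p(\cdot),o(\cdot))$ is independent of the random numbers used by the source. Its joint law is otherwise arbitrary and unknown.
2. For a known $\mu\in(0,1/2]$, we have $|x_i(1)|\le1-\mu$, $|p_i(k)|\le\chi_i-\mu$ and $|o_i(k)|\le2$.

Part 2 makes the strict noise bound of [1] quantitative. By (1), it gives $|x_i(k)|\le1-\mu$ for all $k$. The noise may be zero, or it may be chosen in advance by an adversary who knows the system.

### C. Inference Objectives

The objective is $(W,s,\epsilon,\eta)$. We define

$$
S=\operatorname{diag}(s),\qquad g=\epsilon-\eta,\qquad N=\operatorname{diag}(\epsilon)-\operatorname{diag}(\eta)\bar W .
$$

The matrices $W$, $N$ and $SN$ all have $\|\cdot\|_\infty\le1$. We use two properties of (1).

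*1) Strong opinions.* Call $h(k)$ strong if $|h(k)|\ge1-\mu$, and write $t=|h(k)|$ and $\vartheta=\operatorname{sgn}h(k)$. For such a broadcast, $\beta(k)=2\epsilon+\vartheta Nx(k)-tg$. Therefore

$$
x(k+1)=a+Wx(k)+p(k)+t\,b(k)+\vartheta\big(-r(k)+2t\epsilon-t^2g\big),\tag{3}
$$

where $a_i=(1-\chi_i-\omega_i-2\epsilon_i)s_i$, $b(k)=Nx(k)+Sg$ and $r(k)=SNx(k)$. At $t=1$ these are the two linear systems of [1].

*2) Moderate opinions.* For $u\in\mathbb R^n$, the number $u^\top x(k+1)$ is a continuous, piecewise quadratic function of $h=h(k)$. Its kinks are among the points $x_i(k)$ and $\bar x_i(k)$. Between kinks, the coefficient of $h^2$ is

$$
q(h)=\sum_iu_i\Big(\eta_i\operatorname{sgn}\big(h-\bar x_i(k)\big)-\epsilon_i\operatorname{sgn}\big(h-x_i(k)\big)\Big).\tag{4}
$$

### D. Problem Formulation

The data are the broadcasts and $y(1),\dots,y(T)$. As in [1], we call $T$ the dwell time. We assume $T\ge6$.

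**Problem 1.** Find a broadcast strategy and a dwell time for which $W$, $N$ and $SN$ can be estimated with prescribed accuracy and confidence, under every noise allowed by Assumption 1.

**Problem 2.** Infer $(W,s,\epsilon,\eta)$, and determine when this is possible.

## III. Problem 1: Social System Estimation

In Sections III and IV, the source draws the $h(k)$ independently and uniformly from $[-1,1]$. We let $\mathcal F_k$ be generated by $x(1)$, the **entire** noise sequences, and $h(1),\dots,h(k-1)$. We fix a confidence parameter $\delta\in(0,1)$ and put

$$
\xi=\sqrt{\ln(2n/\delta)/T}.
$$

### A. Data Processor

The ten functions $1,t,\dots,t^4,\vartheta,\vartheta t,\dots,\vartheta t^4$ are linearly independent on the set of strong opinions. Let $\psi_0,\dots,\psi_4,\tilde\psi_0,\dots,\tilde\psi_4$ be their dual basis, extended by zero to all other opinions. Thus, if $F$ is a combination of the ten functions on strong opinions, then $\mathbf E[\psi_j(h)F(h)]$ is its coefficient of $t^j$, and $\mathbf E[\tilde\psi_j(h)F(h)]$ is its coefficient of $\vartheta t^j$. These filters are bounded and depend only on $\mu$.

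We define $n+1$ instruments by

$$
z(k)=\big[-\tilde\psi_2(h(k));\ \ \psi_2(h(k))\,y(k+1)\big].\tag{5}
$$

To the three unknown matrices we attach the filters $\psi_W=\psi_0$, $\psi_N=\psi_1$ and $\psi_{SN}=-\tilde\psi_0$. The next lemma is proved in Appendix B.

**Lemma 1.** Under Assumption 1, for each $M\in\{W,N,SN\}$,

$$
\begin{aligned}
\mathbf E[y(k+1)z(k)^\top\mid\mathcal F_k]&=P(k),\\
\mathbf E[\psi_M(h(k+1))\,y(k+2)z(k)^\top\mid\mathcal F_k]&=MP(k),
\end{aligned}
$$

where $P(k)=\big[\,g,\ \ b(k)b(k)^\top+4\epsilon\epsilon^\top+r(k)g^\top+g\,r(k)^\top\big]$.

*Remark 1.* Equation (3) contains $\vartheta t^2$ but not $t^2$. The instruments therefore have mean zero whatever the noise is. A product of two opinions does contain $t^2$, and its coefficient involves the true state through $b(k)$. This dependence on the state is due to cognitive bias.

### B. Model Estimation

Let $\langle\cdot\rangle$ denote the average over $k=1,\dots,T-2$. We form

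$$
\begin{aligned}
\widehat P&=\langle y(k+1)z(k)^\top\rangle,&
\widehat Q_M&=\langle\psi_M(h(k+1))\,y(k+2)z(k)^\top\rangle,\\
\hat\epsilon&=\tfrac12\langle\tilde\psi_1(h(k))\,y(k+1)\rangle,&
\hat g&=-\langle\tilde\psi_2(h(k))\,y(k+1)\rangle .
\end{aligned}\tag{6}
$$

Each row of each $M$ is estimated by the linear program

$$
\widehat M_i\in\arg\min\Big\{\|u\|_1:\ \big\|\widehat P^\top u-(\widehat Q_M)_i\big\|_\infty\le2C_0\xi\Big\}.\tag{7}
$$

The constant $C_0$ is fixed in Appendix B. We put $\widehat M_i=0$ if the program is infeasible.

*Remark 2.* The estimator of [1] is least squares on centered data. For a stable system matrix $A$ and independent i.i.d. noises, it converges to $A\Sigma(\Sigma+\sigma_o^2I)^{-1}$, where $\Sigma$ is the stationary state covariance and $\sigma_o^2I$ is the observation noise covariance. This is the bias discussed in [8]. The guarantee in [1] excludes it by assuming conditionally centered residuals.

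### C. Assumption

Two individuals who always agree cannot be told apart as sources of influence. The following heterogeneity condition rules this out.

**Assumption 2.** There are $\rho,\Delta\in(0,1]$ such that $|g_i-g_j|\ge\Delta$ for all $i\ne j$, and one of the following holds:

- (a) $g_i\ge\rho$ for all $i$;
- (b) $\epsilon_i\ge\rho$ and $|g_i-(\bar Wg)_j|\ge\Delta$ for all $i,j$, and $\|N^{-1}\|_\infty\le1/\rho$.

*Remark 3.* In case (a), confirmation bias dominates and nothing is assumed about $W$ or $s$. If the $g_i$ are independent with densities at most $K$, a union bound shows that the separation holds with $\Delta=\delta/(Kn^2)$, with probability at least $1-\delta$. Case (b) allows dominant novelty bias. It holds, for some $\rho$ and $\Delta$, for Lebesgue almost every $(W,\epsilon,\eta)$.

### D. Sample Complexity

The next proposition, proved in Appendix B, reduces estimation to a lower bound on a variance.

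**Proposition 1.** Let Assumption 1 hold, and let $x(k)$ be adapted to a filtration $(\mathcal G_k)$. Suppose that an integer $\tau\ge1$ and a continuous function $V\ge0$ satisfy

$$
\operatorname{Var}\big(v^\top Nx(k)\mid\mathcal G_{k-\tau}\big)\ge V(v)\qquad\text{for all }v\in\mathbb R^n,\ k>\tau.\tag{8}
$$

If $T\ge2\tau+2$, then the following holds with probability at least $1-\delta$. The errors $\|\hat\epsilon-\epsilon\|_\infty$ and $\|\hat g-g\|_\infty$ are at most $C_0\xi$. For all $M$ and $i$, the error $v=\widehat M_i-M_i$ satisfies

$$
\|\widehat M_i\|_1\le\|M_i\|_1,\qquad V(v)\le C\sqrt\tau\,\xi\,\|v\|_1.\tag{9}
$$

Our main theorem, proved in Appendix C, shows that the broadcasts alone supply enough variance in every direction.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$
\max_{M\in\{W,N,SN\}}\|\widehat M-M\|_\infty\le\frac C\lambda\sqrt{\frac{\ln(2n/\delta)}T},\qquad \lambda=\frac{\rho^{14}\Delta^5}{n^{11}}.\tag{10}
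$$

We have not optimized the exponents in $\lambda$. The same estimator is much faster when the noise helps, as shown in Appendix D.

**Theorem 2.** Let Assumption 1 hold. Suppose that

$$
\operatorname{Cov}\big(p(k)\mid x(1),p(1),\dots,p(k-1)\big)\succeq\sigma^2I\quad\text{for all }k,\tag{11}
$$

and that $\kappa=\sigma^2\sigma_{\min}(N)^2>0$. Let every row of $W$ have at most $d$ nonzero entries, where $1\le d\le n$. Then, with probability at least $1-\delta$,

$$
\max_{M,i}\|\widehat M_i-M_i\|_2\le C\min\Big\{\sqrt{\xi/\kappa},\ \sqrt d\,\xi/\kappa\Big\}.\tag{12}
$$

Condition (11) holds if $p$ is an arbitrary confounding process plus independent white noise of variance $\sigma^2$. It places no restriction on $o$. If $\eta=0$, then $\sigma_{\min}(N)=\min_i\epsilon_i$ for every network.

*Remark 4.* For Theorem 1, the source need not suspend its own campaign. Suppose that, given $\mathcal F_k$, the broadcast $h(k)$ has a known density $f_k\ge c_1>0$. Dividing each filter by $2f_k(h(k))$ preserves Lemma 1, and (8) loses at most the factor $(2c_1)^\tau$. The theorem then holds with constants that also depend on $c_1$.

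## IV. Problem 2: Social System Inference

### A. Inference Procedure and Dwell Time

> **Algorithm 1: Inference from randomized broadcasts**
>
> 1. Compute $\hat\epsilon$, $\hat g$, $\widehat W$, $\widehat N$ and $\widehat{SN}$ from (6) and (7).
> 2. Output $\widehat W$ as the topology and $\hat\epsilon$ as the confirmation bias.
> 3. Output $\hat\eta=\hat\epsilon-\hat g$ as the novelty bias.
> 4. Output $\hat s_i\in\arg\min_{|\theta|\le1}\|(\widehat{SN})_i-\theta\widehat N_i\|_2$ as the subconscious bias.

The algorithm runs in polynomial time and needs only $\mu$, $\delta$ and the data. It does not require $s_i\ne0$, unlike the procedure of [1]. Its guarantee is proved in Appendix D.

**Theorem 3.** Let $\phi\in(0,1)$.

1. Under the hypotheses of Theorem 1, let $T\ge Cn(\rho\lambda\phi)^{-2}\ln(2n/\delta)$. With probability at least $1-\delta$, the errors $\|\widehat W-W\|$ and $\|\widehat W-W\|_\infty$, and the errors in all $s_i,\epsilon_i,\eta_i$, are at most $\phi$.
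2. Under the hypotheses of Theorem 2, let $T\ge C\kappa^{-4}\min\{\phi^{-4},d\phi^{-2}\}\ln(2n/\delta)$. With probability at least $1-\delta$, the errors $\|\widehat W_i-W_i\|_2$, and the errors in all $s_i,\epsilon_i,\eta_i$, are at most $\phi$.

### B. Exact Identifiability

We now drop Assumption 2 and take $\eta=0$. Call a partition of the population *balanced* if members of the same class have the same pair $(\epsilon_i,s_i)$ and the same total weight $\sum_{j\in K}w_{ij}$ on every class $K$.

Start from the partition by $(\epsilon_i,s_i)$, and split classes according to these totals until nothing changes. The result is balanced, and by induction every balanced partition refines it. Call distinct members of one of its classes *twins*. Let the columns of $\Pi$ be the indicator vectors of these classes.

Such partitions are known to permit synchrony [18] and to obstruct controllability [19]. Appendix E shows that here they are the only obstruction.

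**Theorem 4.** Let $\eta=0$ and $\epsilon_i>0$ for all $i$.

1. As $T\to\infty$, $\widehat W\Pi\to W\Pi$ in probability, uniformly over all noise allowed by Assumption 1.
2. For some allowed noise, every nonnegative $W'$ with $W'\Pi=W\Pi$ produces the same observations as $W$ under every broadcast sequence.

Consequently, $W$ can be inferred under arbitrary noise if and only if no individual who has a twin has a nonzero column in $W$.

This includes populations in which everybody has the same biases, where only position in the network distinguishes individuals.

## V. Lower Bounds on the Dwell Time

In this section the source may use any adaptive strategy. Call two systems *$T$-indistinguishable* if, for every strategy under consideration, the laws of the data are within total variation distance $1/10$. On one of the two systems, any estimator then errs by at least half their distance with probability at least $0.45$. The proofs are in Appendix F.

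We first replace (2) by fixed weights and allow $m$ sources. This is the Friedkin–Johnsen model

$$
x(k+1)=\operatorname{diag}(\alpha)s+Wx(k)+Bh(k)+p(k),\qquad h(k)\in[-1,1]^m,\tag{13}
$$

where $\alpha,W,B\ge0$ and $\alpha_i+\omega_i+\sum_lB_{il}=1-\chi$ for some $\chi\in(0,1)$.

**Theorem 5.** For every system (13) and every $T$, there is a network $W'\ge0$ with the same row sums as $W$, and with at most $C(\chi)\,m\ln(nT)$ nonzero entries per row, such that the two systems are $T$-indistinguishable for suitable noise. One may take $p=0$ with i.i.d. observation noise. One may also take $o=0$ with process noise that satisfies (11).

Suppose that individual $i$ spreads her attention so that $w_{ij}\le\omega_i/d$ for all $j$. If $W'_i$ has at most $d/2$ nonzero entries, then $\|W_i-W_i'\|_1\ge\omega_i$. Estimating her row to $\ell_1$ error below $\omega_i/2$ therefore requires

$$
T\ge n^{-1}e^{c(\chi)d/m}.
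$$

For dense networks and one source, this is exponential in $n$. With cognitive bias, Theorem 1 gives a polynomial dwell time for the same networks.

We now return to (1).

**Theorem 6.** Let $\chi_i=1/2$, $\mu=1/4$ and $\eta=0$.

1. *(Extremal opinions.)* There are two systems that satisfy Assumption 2(a) with $\rho=1/16$ and $\Delta=1/(16n)$, and whose networks differ by at least $1/8$ in both $\|\cdot\|$ and $\|\cdot\|_\infty$, with the following property. For $p=0$ and i.i.d. observation noise, they are $T$-indistinguishable by strategies with $|h(k)|\ge1/2$ whenever $T\le2^n/(40n)$.
2. *(Heterogeneity.)* For $n\ge3$ and $\Delta\le1/(16n)$, there are two systems that satisfy Assumption 2(a) with $\rho=1/16$, have $\|W-W'\|_\infty=1/2$, and are $T$-indistinguishable whenever $T\le1/(10\Delta)$.
3. *(Optimality of Theorem 2.)* Let $n$ be sufficiently large, $1\le d\le\sqrt n$ and $T\ge\ln n$. For every strategy and estimator, there is a system covered by Theorem 2, with $\kappa\ge c$, $o=0$ and i.i.d. process noise, for which
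$$
\|\widehat W_1-W_1\|_2\ge c\min\big\{(\ln n/T)^{1/4},\ (d\ln n/T)^{1/2}\big\}
$$
with probability at least $1/2$.

Part 1 shows that the extremal strategy of [1] cannot be repaired by a better estimator. Since $\Delta\le1/(n-1)$, part 2 and Theorem 1 show that the worst-case dwell time is $\Delta^{-\Theta(1)}$ for fixed small $\rho$, $\phi$ and $\delta$.

## VI. Conclusion

We have shown that confirmation bias and novelty bias allow one broadcaster to separate social influence from arbitrary confounding noise. Strong opinions provide valid instruments, and moderate opinions make those instruments informative in every direction. The resulting dwell time is polynomial, whereas it is exponential without the biases or without moderate opinions.

Our results use the exact form (2) of the biases, and they require noise that does not react to the broadcasts. Relaxing these conditions, finding the best exponents in Theorem 1, and extending Theorem 4 to novelty bias remain open.

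## Appendix A: Auxiliary Lemmas

**Lemma 2.** Let $D_k$ be $\mathcal G_k$-measurable, with $|D_k|\le K$ and $\mathbf E[D_k\mid\mathcal G_{k-\tau}]=0$. A sum of at most $T$ such terms satisfies
$$
\mathbf P\Big(\Big|\sum_kD_k\Big|>u\Big)\le2e^{-u^2/(2\tau TK^2)}.
$$

*Proof.* Each residue class modulo $\tau$ is a martingale difference sequence. Hölder's inequality across the classes, followed by Hoeffding's lemma, gives $\mathbf Ee^{\theta\sum D_k}\le e^{\theta^2\tau TK^2/2}$. Apply Chernoff's bound. ∎

**Lemma 3.** Let $F$ be a real quadratic with leading coefficient $q$. On every interval of length $\ell$, we have $\int F^2\ge q^2\ell^5/180$. If $q\ne0$, the set $\{|F|\le u\}$ has measure at most $4\sqrt{u/|q|}$.

*Proof.* The monic quadratic of least $L^2$ norm on $[0,1]$ is $h^2-h+1/6$, whose squared norm is $1/180$. Scaling gives the first claim. If $|F(h)|\le u$, then $h$ is within $\sqrt{u/|q|}$ of one of the two complex roots of $F$. ∎

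**Lemma 4.** Suppose that two systems have observations $x^0(k)+\zeta(k)$ and $x'^0(k)+\zeta(k)$. Here $x^0$ and $x'^0$ are deterministic functions of past broadcasts, and the $\zeta_i(k)$ are i.i.d. uniform on an interval of length $\ell$. If $\|x^0(k)-x'^0(k)\|_1\le u$ for all $k$ and all permitted broadcast sequences, then the laws of the data are within total variation distance $Tu/\ell$.

*Proof.* Couple the two experiments step by step. While their histories agree, so do their broadcasts. The next observations are then uniform on two translates of a cube, and can be coupled to differ with probability at most $u/\ell$. ∎

## Appendix B: Proofs of Lemma 1 and Proposition 1

*Lemma 1.* By (3), for strong $h(k)$,

$$
y(k+1)=\big(y_0+t\,b(k)\big)+\vartheta\big(-r(k)+2t\epsilon-t^2g\big),\tag{14}
$$

where $y_0=a+Wx(k)+p(k)+o(k+1)$. All coefficients are $\mathcal F_k$-measurable, and $h(k)$ is independent of $\mathcal F_k$. Since $\mathbf E\tilde\psi_2=0$ and (14) has no term $t^2$, we get $\mathbf E[z(k)\mid\mathcal F_k]=0$.

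The coefficient of $\vartheta t^2$ in (14) is $-g$, which gives the first column of $P(k)$. The part of $y(k+1)y(k+1)^\top$ that is even in $\vartheta$ is the sum of the outer squares of the two brackets in (14). Its coefficient of $t^2$ is $bb^\top+4\epsilon\epsilon^\top+rg^\top+gr^\top$. This proves the first identity.

Next, (3) at time $k+1$ gives

$$
\mathbf E[\psi_M(h(k+1))y(k+2)\mid\mathcal F_{k+1}]=My(k+1)-Mo(k+1)+c_M,
$$

where $c_W=a+p(k+1)+o(k+2)$, $c_N=Sg$ and $c_{SN}=0$. The vector $c_M-Mo(k+1)$ is $\mathcal F_k$-measurable, and $z(k)$ is $\mathcal F_{k+1}$-measurable. Multiply by $z(k)^\top$ and condition on $\mathcal F_k$ to obtain the second identity. ∎

*Proposition 1.* Put $P=\langle P(k)\rangle$. The summands in (6) are bounded and $\mathcal F_{k+2}$-measurable. Their means given $\mathcal F_k$ follow from Lemma 1 and (14). Apply Lemma 2 with lag 2, and take a union bound over $O(n^2)$ entries. For a suitable $C_0$, with probability at least $1-\delta/2$, all entries of
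$$
\widehat P-P,\qquad \widehat Q_M-MP,\qquad \hat\epsilon-\epsilon,\qquad \hat g-g
$$
are at most $C_0\xi$ in absolute value.

On this event $M_i$ is feasible in (7), because $\|M_i\|_1\le1$. Hence $\|\widehat M_i\|_1\le\|M_i\|_1$ and $\|v\|_1\le2$. Moreover,

$$
\|P^\top v\|_\infty\le\|\widehat P^\top v\|_\infty+C_0\xi\|v\|_1\le6C_0\xi .
$$

Write $P=[g,R]$. Then $|v^\top g|\le6C_0\xi$ and $v^\top Rv\le6C_0\xi\|v\|_1$. Since $\|r(k)\|_\infty\le1$,

$$
\big\langle(v^\top b(k))^2\big\rangle\le v^\top Rv+2|v^\top g|\,\|v\|_1\le18C_0\xi\|v\|_1.\tag{15}
$$

Now apply Lemma 2 with lag $\tau$ to the entries of $b(k)b(k)^\top-\mathbf E[b(k)b(k)^\top\mid\mathcal G_{k-\tau}]$ for $\tau<k\le T-2$. These indices make up at least half of the average. By (8), with probability at least $1-\delta/2$, simultaneously for all $v$,

$$
\big\langle(v^\top b(k))^2\big\rangle\ge\tfrac12V(v)-C\sqrt\tau\,\xi\|v\|_1^2 .
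$$

Combining this with (15) and $\|v\|_1\le2$ gives (9). ∎

## Appendix C: Proof of Theorem 1

We show that, for every $u\in\mathbb R^n$ and $k>2$,

$$
\operatorname{Var}\big(u^\top x(k)\mid\mathcal F_{k-2}\big)\ge c\,\rho^{12}\Delta^5n^{-11}\|u\|_1^2.\tag{16}
$$

The broadcast $h(k-2)$ will separate the opinions, and $h(k-1)$ will then probe their kinks. Write $x=x(k-1)$, and condition on $\mathcal F_{k-2}$ throughout.

*Step 1: Separation.* Put $\ell=\mu^2\rho^2\Delta/(512n)$ in case (a), and $\ell=\mu^2\rho^2\Delta/(512n^2)$ in case (b). Call $i$ *isolated* if $|x_i-x_j|>2\ell$ for all $j\ne i$. In case (b), require also that $|x_i-\bar x_j|>2\ell$ for all $j$.

Let $\Omega$ be the event $h(k-2)\in[1-\mu,1]$, which has probability $\mu/2$. On $\Omega$, equation (3) shows that $x_i-x_j$ is a quadratic in $h(k-2)$ with leading coefficient $g_j-g_i$. This coefficient does not depend on the noise. By Lemma 3,

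$$
\mathbf P\big(|x_i-x_j|\le2\ell\mid\Omega\big)\le\frac4\mu\sqrt{\frac{2\ell}{|g_i-g_j|}} .
$$

In case (b), the same bound holds for $x_i-\bar x_j$, with $(\bar Wg)_j$ in place of $g_j$.

In case (a), ordering the $g_j$ gives $\sum_{j\ne i}|g_i-g_j|^{-1/2}\le4\sqrt{n/\Delta}$. In case (b), there are fewer than $2n$ gaps, each at least $\Delta$. In both cases, the choice of $\ell$ yields

$$
\mathbf P(i\text{ is isolated}\mid\Omega)\ge1-\rho.\tag{17}
$$

*Step 2: Kinks.* Fix $x$, and regard $u^\top x(k)$ as a function of $h(k-1)$. For isolated $i$, the windows $[x_i-\ell,x_i+\ell]$ are disjoint, lie in $[-1,1]$, and contain no other $x_j$. In case (b) they contain no $\bar x_j$ either.

Each half of such a window therefore contains an open interval, free of kinks, of length
$$
\ell_0=\mu^2\rho^2\Delta/(1024n^2).
$$
In case (a), this is because the points $\bar x_j$ cut a half window into at most $n+1$ pieces.

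Let $q_i^-$ and $q_i^+$ be the values of (4) on the left and right intervals. Then

$$
q_i^+-q_i^-=-2u_i\epsilon_i+2\sum_{j\in J_i}u_j\eta_j,
$$

where $J_i$ is the set of $j$ for which $\bar x_j$ lies between the two intervals. The sets $J_i$ are disjoint, and they are empty in case (b). Define

$$
Z=\sum_{i\text{ isolated}}|u_i|\epsilon_i-\sum_{j=1}^n|u_j|\eta_j
$$

in case (a), and omit the second sum in case (b). Then $\sum_{i\text{ isolated}}(|q_i^+|+|q_i^-|)\ge2Z$. There are at most $2n$ intervals, and $h(k-1)$ has density $1/2$. Lemma 3 and the Cauchy–Schwarz inequality give

$$
\operatorname{Var}\big(u^\top x(k)\mid\mathcal F_{k-1}\big)\ge\frac{\ell_0^5}{360}\sum_{i\text{ isolated}}\big((q_i^+)^2+(q_i^-)^2\big)\ge\frac{\ell_0^5}{180n}\max\{Z,0\}^2.\tag{18}
$$

*Step 3: Averaging.* Since $\epsilon_i\le1/2$, we have $(1-\rho)\epsilon_i\ge\epsilon_i-\rho/2$. By (17) and Assumption 2, it follows that $\mathbf E[Z\mid\Omega]\ge\rho\|u\|_1/2$ in both cases. The law of total variance, (18) and Jensen's inequality give

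$$
\operatorname{Var}\big(u^\top x(k)\mid\mathcal F_{k-2}\big)\ge\frac\mu2\cdot\frac{\ell_0^5}{180n}\cdot\frac{\rho^2\|u\|_1^2}4,
$$

which is (16).

Finally, take $u=N^\top v$. In case (a), $\|u\|_1\ge\sum_i|v_i|(\epsilon_i-\eta_i)\ge\rho\|v\|_1$. In case (b), $\|u\|_1\ge\rho\|v\|_1$ follows from $\|N^{-1}\|_\infty\le1/\rho$. Thus (8) holds with $\mathcal G=\mathcal F$, $\tau=2$ and $V(v)=c\lambda\|v\|_1^2$. Now (9) gives (10). ∎

## Appendix D: Proofs of Theorems 2 and 3

*Theorem 2.* Let $\mathcal G_k$ be generated by $x(1)$, $p(1),\dots,p(k-1)$ and $h(1),\dots,h(k)$. Then $x(k+1)-p(k)$ is $\mathcal G_k$-measurable. The broadcasts are independent of the noise, so (11) gives (8) with $\tau=1$ and $V(v)=\kappa\|v\|_2^2$. By (9),
$$
\kappa\|v\|_2^2\le C\xi\|v\|_1.
$$

The first bound in (12) follows from $\|v\|_1\le2$. For the second, the support $J$ of $M_i$ has at most $d+1$ elements. The inequality $\|M_i+v\|_1\le\|M_i\|_1$ gives $\|v_{J^c}\|_1\le\|v_J\|_1$. Hence $\|v\|_1\le2\sqrt{d+1}\,\|v\|_2$. ∎

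*Theorem 3.* Work on the event of Proposition 1. The errors in $\epsilon_i$ and $\eta_i$ are at most $2C_0\xi$. Let $e$ be the largest Euclidean error of a row of $\widehat W$, $\widehat N$ or $\widehat{SN}$. Then $\|\widehat W-W\|\le\sqrt n\,e$. By the choice of $\hat s_i$,

$$
|\hat s_i-s_i|\,\|N_i\|_2\le\|(\widehat{SN})_i-\hat s_i\widehat N_i\|_2+2e\le\|(\widehat{SN})_i-s_i\widehat N_i\|_2+2e\le4e .
$$

In part 1, the last paragraph of Appendix C gives $\|N_i\|_1\ge\rho$, so $\|N_i\|_2\ge\rho/\sqrt n$. In part 2, $\|N_i\|_2\ge\sigma_{\min}(N)\ge\sqrt\kappa$. Substituting (10) and (12) proves the two claims. ∎

## Appendix E: Proof of Theorem 4

*Step 1: Separating individuals who are not twins.* Fix any initial state and process noise. We construct $3n-1$ broadcasts after which individuals in different twin classes hold different opinions.

Give $i$ the *label* $(\epsilon_i,\ x_i(k)+s_i)$ at time $k$. Between kinks, with $\vartheta_i=\operatorname{sgn}(h-x_i(k))$,

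$$
x_i(k+1)=2\epsilon_ih-\vartheta_i\epsilon_i\big(h^2-(x_i(k)+s_i)h\big)+\text{const}.
$$

Hence $x_i(k+1)-x_j(k+1)$ is constant on such an interval only if $\vartheta_i=\vartheta_j$ there and the two labels agree.

Call $h(k)$ *regular* if every pair with different labels at time $k$ has different labels and different opinions at time $k+1$. All but finitely many values of $h(k)$ are regular. Under regular broadcasts, the partition by labels can only become finer.

We claim that if this partition is not balanced at time $k$, then some three regular broadcasts make it strictly finer. Suppose not, and fix a regular $h(k)$. At time $k+1$, different classes hold different opinions.

If a class contains $i,j$ with $s_i\ne s_j$, then $x_i(k+1)\ne x_j(k+1)$. All but finitely many broadcasts between these two opinions give $i$ and $j$ different labels, which is a contradiction. So $s$ is constant on classes, and hence so is $x$ at times $k+1$, $k+2$ and $k+3$.

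Since the partition is not balanced, there are $i,j$ in one class, and a class $K$, such that $u=W_i-W_j$ has $\sum_{l\in K}u_l\ne0$. Regard $u^\top x(k+2)$ as a function of $h(k+1)$. By (4), its leading coefficient jumps at the common opinion of $K$. It therefore takes infinitely many values on regular broadcasts. But $i$ and $j$ have the same biases and the same opinion at time $k+2$, so

$$
0=x_i(k+3)-x_j(k+3)=u^\top x(k+2)+\text{const},
$$

where the constant does not depend on the broadcasts. This contradiction proves the claim.

After at most $3(n-1)$ regular broadcasts, the partition is thus balanced, and so it refines the twin partition. Continuing with regular broadcasts completes the construction.

*Step 2: Proof of part 1.* Put $\tau=3n$. Let $V(v)$ be the minimum, over all allowed deterministic $x(1),p(1),\dots,p(\tau)$, of the variance of $v^\top Nx(\tau+1)$. This variance is jointly continuous and the allowed set is compact. So the minimum is attained, $V$ is continuous, and (8) holds with $\mathcal G=\mathcal F$.

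Suppose $V(v)=0$. For the minimizing initial state and noise, continuity shows that $v^\top Nx(\tau+1)$ is the same for all broadcast sequences. Use the $\tau-1$ broadcasts of Step 1, and vary the last one. By (4) with $u_i=\epsilon_iv_i$, the sum of $\epsilon_i^2v_i$ over each level set of $x(\tau)$ is zero. Each twin class is a union of level sets, and $\epsilon$ is constant on it. Therefore $\Pi^\top v=0$.

For each $\phi>0$, the function $V$ is thus bounded away from zero on the compact set $\{\|v\|_1\le2,\ \|\Pi^\top v\|_1\ge\phi\}$. Part 1 follows from (9), on running the estimator with $\delta=1/T$.

*Step 3: Proof of part 2 and the consequence.* Take $x(1)=0$, $o=0$ and $p_i(k)=(\chi_i-\mu)s_i$. Then

$$
x_i(k+1)=(1-\mu-\omega_i)s_i+W_i^\top x(k)+\beta_i(k)\big(h(k)-s_i\big).
$$

By induction, $x(k)$ is constant on twin classes. The recursion therefore depends on $W$ only through $W\Pi$.

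If $j$ has a twin and $w_{ij}>0$, moving this weight to the twin gives a different network with the same $W\Pi$. Otherwise, every nonzero entry of $W$ lies in the column of a singleton class, and is estimated consistently by part 1. The remaining estimates then tend to zero, because $\|\widehat W_i\|_1\le\|W_i\|_1$. ∎

## Appendix F: Proofs of Theorems 5 and 6

*Theorem 5.* Put $L=\lceil\chi^{-1}\ln(40nT/\chi^2)\rceil$. Let $U$ be spanned by $\mathbf 1$, the vectors $W^j\operatorname{diag}(\alpha)s$ and the columns of $W^jB$, for $0\le j<L$. Then $\dim U\le(m+1)L+1$. By Carathéodory's theorem for cones, each $W_i$ can be replaced by a nonnegative $W_i'$, with at most $\dim U$ nonzero entries, such that $W_i'-W_i\perp U$.

Let $x^0$ and $x'^0$ be the noise-free trajectories started from zero. For $k\le L$ we have $x^0(k)\in U$. For $k>L$ we have $x^0(k)-W^Lx^0(k-L)\in U$. Hence
$$
\|(W'-W)x^0(k)\|_\infty\le2(1-\chi)^L.
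$$
Since $\|W'\|_\infty\le1-\chi$, it follows that $\|x^0(k)-x'^0(k)\|_\infty\le2(1-\chi)^L/\chi$.

Let the $\zeta_i(k)$ be i.i.d. uniform on $[-\chi/4,\chi/4]$. We obtain $y=x^0+\zeta$ from either of two noise models:

- $x(1)=0$, $p=0$ and $o=\zeta$;
- $x(1)=\zeta(1)$, $p(k)=\zeta(k+1)-W\zeta(k)$ and $o=0$.

Both satisfy Assumption 1 with $\mu=\chi/2$, and the second satisfies (11). Use the same construction for $W'$. Lemma 4 bounds the total variation distance by $4nT(1-\chi)^L/\chi^2\le1/10$. ∎

*Theorem 6, part 1.* Take $x(1)=0$, $p=0$, and $o_i(k)$ i.i.d. uniform on $[-1/2,1/2]$. Then $|x_i(k)|\le1/2$, so (3) holds whenever $|h(k)|\ge1/2$. Let $W=\mathbf 1\mathbf 1^\top/(4n)$ and $\epsilon_i=1/8-i/(16n)$, and let all $s_i$ equal some $s_0$. Here $N=\operatorname{diag}(\epsilon)$, and

$$
x(k+1)-(t-\vartheta s_0)Nx(k)\in\operatorname{span}\{\mathbf 1,N\mathbf 1\}.
$$

Put $L=\lfloor n/2\rfloor-1$ and $U=\operatorname{span}\{N^j\mathbf 1:0\le j\le L\}$. Since $\|(t-\vartheta s_0)N\|_\infty\le1/4$, iteration shows that $x(k)$ is within $4^{-L}$ of $U$ in the sup norm.

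Let $v$ be a vertex of the polytope $U^\perp\cap[-1,1]^n$. At least $n-\dim U\ge n/2$ of its coordinates are $\pm1$. The network
$$
W'=W+\mathbf 1v^\top/(4n)
$$
is nonnegative, has the same row sums as $W$, and differs from $W$ by at least $1/8$ in both norms.

We have $\|(W'-W)x(k)\|_\infty\le4^{-L}/4$, and the update map for $W'$ is $\frac12$-Lipschitz in the sup norm. Hence $\|x(k)-x'(k)\|_\infty\le4^{-L}/2\le4\cdot2^{-n}$. Apply Lemma 4. ∎

*Theorem 6, part 2.* Keep the same initial state and noise, and take $s=0$ and $\epsilon_i=1/8-i\Delta$. Let the only nonzero weight be $w_{31}=1/4$ in one system and $w'_{32}=1/4$ in the other. In both systems,

$$
|x_1(k+1)-x_2(k+1)|\le2\Delta+\tfrac18|x_1(k)-x_2(k)|,
$$

so $|x_1-x_2|\le3\Delta$. The two trajectories differ only in coordinate 3, and there by at most $(3\Delta/4)/(1-1/8)\le\Delta$. Apply Lemma 4. ∎

*Theorem 6, part 3.* We adapt the packing argument for sparse regression [20]. Take $\epsilon_i=1/8$, $s=0$, $x(1)=0$ and $o=0$. Let the $p_i(k)$ be i.i.d. with density $f(u)=4\cos^2(2\pi u)$ on $[-1/4,1/4]$. For a small constant $c_0\le1/4$, put

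$$
\xi_0=\sqrt{\ln n/T},\qquad d_0=\min\{d,\lfloor1/\xi_0\rfloor\},\qquad\theta=c_0\xi_0,\qquad\gamma=\theta\sqrt{d_0}\le c_0 .
$$

For $J\subset\{2,\dots,n\}$ of size $d_0$, let $w_{1j}=\theta$ for $j\in J$, and let all other weights be zero. The fraction of such sets that meet a given one in more than $d_0/2$ points is at most $2^{d_0}(d_0/(n-1))^{d_0/2}$. For large $n$, greedy selection thus gives a family $\mathcal J$ with $\ln|\mathcal J|\ge d_0\ln n/8$, whose first rows are at least $\gamma$ apart.

For a fixed broadcast sequence $h$, the opinions $x_j(k;h)$ with $j\ge2$ are i.i.d. Call their mean $m_k(h)$, and put
$$
D_k=\theta\sum_{j\in J}\big(x_j(k)-m_k(h)\big).
$$
Then $|D_k|\le1/2$. We claim that $\mathbf ED_k^4\le C\gamma^4$ under every adaptive strategy.

Let $\varsigma_j$ be independent random signs, and let $R_k$ be the $L^4$ norm of $\sup_h|\sum_{j\in J}\varsigma_jx_j(k;h)|$. The contraction principle [21, Theorem 4.12] states that applying 1-Lipschitz maps that fix zero to the coordinates of such a supremum increases its $L^4$ norm by at most a factor 2. Since $x_j(k+1)=\frac18(2-|x_j(k)-h(k)|)h(k)+p_j(k)$, we get
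$$
R_{k+1}\le R_k/4+C\sqrt{d_0}.
$$
Thus $R_k\le C\sqrt{d_0}$. By symmetrization, the $L^4$ norm of $D_k$ is at most $2\theta R_k$, which proves the claim.

Define a reference law $\mathbf Q$, the same for all $J$, by changing only the update of individual 1. Replace her social term by $\theta d_0m_k(h)$, and her noise density by $f_0=(1-\gamma^2)f+\gamma^2/2$ on $[-1,1]$. Since $\sqrt f$ is Lipschitz,
$$
(f(u-D)-f(u))^2\le CD^2(f(u)+D^2).
$$
Also $f_0\ge\max\{f,\gamma^2\}/2$ and $|f-f_0|\le C\gamma^2$. Bounding relative entropy by the chi-square divergence gives, for $|D|\le1/2$,

$$
\mathrm{KL}\big(f(\cdot-D)\,\|\,f_0\big)\le C\big(D^2+D^4/\gamma^2+\gamma^2\big).
$$

By the chain rule, the law $\mathbf P_J$ of the data satisfies $\mathrm{KL}(\mathbf P_J\|\mathbf Q)\le CT\gamma^2=Cc_0^2d_0\ln n$. For small $c_0$, this is at most $\frac14\ln|\mathcal J|$. By Fano's inequality, for some $J$ the error is at least $\gamma/2$ with probability at least $1/2$. Finally, $\gamma\ge c\min\{\sqrt{\xi_0},\sqrt d\,\xi_0\}$. ∎
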